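# A short proof of weak convergence for strongly mixing empirical measures under δ-tightness, with application to subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a triangular array with stationary rows and values in a metric space that need not be separable. Politis, Romano and Wolf (1999) proved that the bounded-Lipschitz distance between the empirical measure of a row and its marginal law tends to zero in outer probability, provided the row lengths tend to infinity, the marginal laws are δ-tight, and the row averages of the strong mixing coefficients tend to zero. We prove their theorem, with the same hypotheses, from a one-line inequality and the variance of a relative frequency. Each test function is replaced by its upper step function on the cells cut out by finitely many balls. The approximation error is then nonrandom, and mixing enters only through its definition. The same inequality yields their subsampling theorem for stationary strongly mixing series whose roots have a separable weak limit, under the usual conditions on block size and normalization.

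*AMS classification:* 60B10; 62G30; 62G09

*Keywords:* Bounded-Lipschitz metric; Empirical measure; Strong mixing; Subsampling; Weak convergence

## 1. Introduction

Let $X_1,\ldots,X_n$ be observed from a stationary time series, and suppose a function-valued parameter is to be estimated. Subsampling (Politis and Romano, 1994) approximates the law of an estimator by the empirical distribution of its values on short blocks of the data. These values are dependent, their law changes with $n$, and they often lie in a nonseparable space. Politis, Romano and Wolf (1999), cited below as PRW, met all three difficulties with one theorem on empirical measures of strongly mixing arrays with δ-tight marginals. This note gives a simpler proof of that theorem.

The proof in PRW truncates the test functions to a neighbourhood of a compact set and separately controls the empirical mass outside it. It then obtains a finite net of functions from the Arzelà–Ascoli theorem, extends them by the Kirszbraun–McShane theorem, and transfers the approximation to the neighbourhood. A covariance inequality for bounded mixing variables completes the argument. None of these steps is needed here.

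The shortest alternative we know comes from work on rates for empirical measures, where the comparison of masses on small cells goes back to Dudley (1969). Boissard and Le Gouic (2014) and Weed and Bach (2019) use nested partitions of Polish spaces. Cañas and Rosasco (2012), for i.i.d. data on a compact manifold, work at a single scale and send both measures to a finite set by a nearest-point map. He and Yuan (2026) combine this projection with truncation. The projection argument can be adapted to the present setting. It requires a measurable projection and leaves three terms: the error in discretizing the law, the random error in discretizing the sample, and the distance between the two discretized measures.

Our proof has no projection and no random discretization error. The class of test functions is symmetric, so an upper bound suffices. Replacing a test function by a step function *above* it can only increase its empirical mean. The cost of the replacement is therefore measured under the true law alone, where tightness is assumed. The part of the space left uncovered is just one more cell.

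The ingredients are classical. One-sided approximation is the device of the bracketing proofs of Blum (1955) and DeHardt (1971), and oscillation on small sets is the basis of the uniformity criteria of Billingsley and Topsøe (1967). When the cells carrying both measures are all small, inequality (2.2) below is essentially the one-level case of Proposition 1 of Weed and Bach (2019). The contribution here is to combine these ideas into a direct proof of the full theorem of PRW.

Section 2 states and proves the theorem. Section 3 obtains the general subsampling result from the same inequality, and Section 4 records the two applications considered in PRW.

## 2. The basic theorem

Let $(S,d)$ be a metric space, not necessarily separable, with a σ-field $\mathcal A$ that contains the closed balls. All laws on $S$ are defined on $\mathcal A$, and $Pf$ means $\int f\,dP$. Write $\mathcal L$ for the set of $\mathcal A$-measurable functions with $|f|\le 1$ and $|f(x)-f(y)|\le d(x,y)$ for all $x,y$. The bounded-Lipschitz distance is

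$$\rho_L(P',P)=\sup_{f\in\mathcal L}|P'f-Pf|.$$

The strong mixing coefficients of a finite or infinite sequence $(Y_t)$ are

$$\alpha(i)=\sup|\operatorname{pr}(A\cap B)-\operatorname{pr}(A)\operatorname{pr}(B)|,\tag{2.1}$$

where the supremum runs over all $k$, all $A\in\sigma(Y_t:t\le k)$ and all $B\in\sigma(Y_t:t\ge k+i)$.

Put $K^\delta=\{x:d(x,K)<\delta\}$. A sequence of laws $\{P_n\}$ is *δ-tight* if for each $\varepsilon>0$ there are a compact set $K$ and numbers $\delta_n\downarrow0$ with $P_n(K^{\delta_n})>1-\varepsilon$ for all $n$.

Varadarajan (1958) treated i.i.d. sequences in a separable space, and Wellner (1981) allowed independent variables with different laws whose averages are tight. Arrays with i.i.d. rows in nonseparable spaces were studied by Beran et al. (1987) and Bickel and Millar (1992). The dependent case is the following result, Theorem 2.1 of PRW.

**Theorem 2.1.** *For each $n$, let $Y_{n,1},\ldots,Y_{n,j_n}$ be a stationary $S$-valued sequence with marginal law $P_n$, empirical measure $\hat P_n$ and strong mixing coefficients $\alpha_n(\cdot)$. Suppose that $\{P_n\}$ is δ-tight, that $j_n\to\infty$, and that $j_n^{-1}\sum_{i=1}^{j_n}\alpha_n(i)\to0$. Then $\rho_L(\hat P_n,P_n)\to0$ in outer probability.*

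**Remark 2.1.** Outer probability is used, as in PRW, because the distance may fail to be measurable. The proof bounds it by a measurable variable. The sets $K^\delta$ belong to $\mathcal A$, since $d(\cdot,K)$ is an infimum of countably many measurable functions $d(\cdot,c)$.

**Remark 2.2.** Stationarity serves only to make $P_n$ the mean of $\hat P_n$. The proof applies unchanged to nonstationary rows if $P_n$ denotes the average of the marginal laws in row $n$.

**Proof of Theorem 2.1.** Take finitely many closed balls of radius $r$, with union $U$. They cut $S$ into finitely many cells $C\in\mathcal A$, two points sharing a cell when they lie in exactly the same balls. For $f\in\mathcal L$, let $\bar f$ be the step function equal on each cell to the supremum of $f$ over that cell. Then $f\le\bar f$ and $|\bar f|\le1$. Moreover, $\bar f-f$ is at most $2r$ on $U$ and at most $2$ elsewhere. Hence, for any laws $P'$ and $P$,

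$$P'f-Pf\;\le\;(P'\bar f-P\bar f)+P(\bar f-f)\;\le\;\sum_C|P'(C)-P(C)|+2r+2P(S\setminus U).\tag{2.2}$$

Since $\mathcal L=-\mathcal L$, the right side bounds $\rho_L(P',P)$.

For any $C\in\mathcal A$, the relative frequency $\hat P_n(C)$ has mean $P_n(C)$, and definition (2.1) gives

$$\operatorname{var}\hat P_n(C)=\frac1{j_n^2}\sum_{s,t}\operatorname{cov}\big(1_C(Y_{n,s}),1_C(Y_{n,t})\big)\le\frac1{j_n}+\frac2{j_n}\sum_{i=1}^{j_n}\alpha_n(i)\to0.\tag{2.3}$$

Now fix $\varepsilon>0$ and take $K$ and $\delta_n$ from δ-tightness. Cover $K$ by finitely many closed balls of radius $\varepsilon$, and double their radii. The enlarged balls cover $K^{\delta_n}$ once $\delta_n\le\varepsilon$, and then (2.2) gives

$$\rho_L(\hat P_n,P_n)\le\sum_C|\hat P_n(C)-P_n(C)|+6\varepsilon.\tag{2.4}$$

The cells are finite in number and do not depend on $n$, so the sum tends to zero in probability by (2.3). Thus $\operatorname{pr}^*\{\rho_L(\hat P_n,P_n)>7\varepsilon\}\to0$. ∎

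**Remark 2.3.** Suppose the rows are defined on one probability space. Inequality (2.4) holds at every sample point, and the choices $\varepsilon=1,1/2,1/3,\ldots$ involve only countably many cells. The convergence is therefore almost sure if, in addition, $\hat P_n(C)-P_n(C)\to0$ almost surely for each $C\in\mathcal A$.

The almost sure version mentioned in Remark 2.4 of PRW does need some added condition. Take independent rows of $j_n=\lceil\log_2(n+1)\rceil$ fair coin tosses in $S=\{0,1\}$. Since $\sum_n2^{-j_n}=\infty$, almost surely infinitely many rows consist entirely of ones. For these rows the distance equals $1/2$.

## 3. A general theorem on subsampling

Let $\{X_t\}$ be a stationary series with law $Q$ and strong mixing coefficients $\alpha_X(\cdot)$, and let $\theta=\theta(Q)$ be a parameter. A root $R_n=R_n(X_1,\ldots,X_n;\theta)$ is a measurable function of the data with values in $(S,\mathcal A)$. Denote its law by $J_n$. For a block size $b=b_n$, let $L_{n,b}$ be the empirical measure of

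$$Y_{n,i}=R_b(X_i,\ldots,X_{i+b-1};\theta),\qquad 1\le i\le j_n=n-b+1.$$

As in Pollard (1984), weak convergence means convergence of the integrals of all bounded, continuous, $\mathcal A$-measurable functions.

**Assumption A.** The laws $J_n$ converge weakly to a law $J$ that gives mass one to a separable set.

The next two results are Proposition 3.1 and Theorem 3.1 of PRW. A law on an incomplete separable space need not be tight, so we argue from (2.2) and (2.3) directly, without passing through δ-tightness.

**Proposition 3.1.** *Suppose that Assumption A holds, that $\alpha_X(i)\to0$, and that $b\to\infty$ with $b/n\to0$. Then $\rho_L(L_{n,b},J_n)\to0$ in outer probability.*

**Proof.** Fix $\varepsilon>0$, and let $c_1,c_2,\ldots$ be dense in a set of $J$-mass one. Choose $r\in(0,\varepsilon)$ so that every sphere $\{x:d(x,c_k)=r\}$ is $J$-null; this excludes only countably many radii. For $m$ large, the closed balls of radius $r$ about $c_1,\ldots,c_m$ have a union of $J$-mass greater than $1-\varepsilon$. Use their cells in (2.2), twice, with $P=J$:

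$$\rho_L(L_{n,b},J_n)\le\sum_C|L_{n,b}(C)-J(C)|+\sum_C|J_n(C)-J(C)|+8\varepsilon.\tag{3.1}$$

The map $x\mapsto(d(x,c_k))_{k\le m}$ is continuous and measurable, so its law under $J_n$ converges weakly in $\mathbb R^m$ to its law under $J$. Each cell is the inverse image of an orthant whose boundary is null for the limit law. Hence $J_n(C)\to J(C)$, and also $J_b(C)\to J(C)$.

The variables $Y_{n,i}$ have law $J_b$, and their mixing coefficients satisfy $\alpha_n(i)\le\alpha_X(i-b+1)$ for $i\ge b$. Therefore

$$\frac1{j_n}\sum_{i=1}^{j_n}\alpha_n(i)\le\frac b{j_n}+\frac1{j_n}\sum_{i=1}^{j_n}\alpha_X(i)\to0.$$

By (2.3), $L_{n,b}(C)-J_b(C)\to0$ in probability. Both sums in (3.1) thus tend to zero in probability, and $\varepsilon$ was arbitrary. ∎

Now let $S$ be a normed linear space containing $\theta$ and an estimator $\hat\theta_n$, and let $R_n=\tau_n(\hat\theta_n-\theta)$ with $\tau_n>0$. The subsampling distribution $\hat J_{n,b}$ is the empirical measure of the points

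$$\tau_b\big[\hat\theta_b(X_i,\ldots,X_{i+b-1})-\hat\theta_n\big],\qquad1\le i\le j_n.$$

**Theorem 3.1.** *For roots of this form, suppose that the hypotheses of Proposition 3.1 hold and that $\tau_b/\tau_n\to0$. Then $\rho_L(\hat J_{n,b},J_n)\to0$ in outer probability.*

**Proof.** The last step is the translation argument of PRW. The points defining $\hat J_{n,b}$ are $Y_{n,i}-(\tau_b/\tau_n)R_n$, so

$$\rho_L(\hat J_{n,b},L_{n,b})\le(\tau_b/\tau_n)\|R_n\|.$$

By Assumption A, $\|R_n\|$ converges in distribution, so this bound tends to zero in probability. Proposition 3.1 and the triangle inequality finish the proof. ∎

## 4. Subsampling the empirical process and the spectral measure

Both applications in PRW have $\tau_n=n^{1/2}$, for which $b/n\to0$ implies $\tau_b/\tau_n\to0$. In the first, $\theta$ and $\hat\theta_n$ are the marginal law and the empirical measure, viewed as bounded functions on a class of integrands. In the second, they are the spectral distribution function and the integrated periodogram, viewed as elements of $D[0,\pi]$. Each space carries the supremum norm.

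In either case, suppose that the series is stationary and strongly mixing, and that $n^{1/2}(\hat\theta_n-\theta)$ is $\mathcal A$-measurable and satisfies Assumption A. Theorem 3.1 then shows that subsampling is consistent whenever $b\to\infty$ and $b/n\to0$. These conclusions are Theorems 4.1 and 5.1 of PRW.
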